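# Sharp Estimates for the Largest $\ell^p$-Singular Value of a High-Order Gaussian Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a standard Gaussian tensor of size $n_1\times\cdots\times n_d$ with all $n_j\ge2$, and put $N=\sum_j n_j$. For $d\ge 8$, we bound the expectation of its largest $\ell^d$-singular value by
$$\prod_{j=1}^d n_j^{\frac{d-2}{2d}}\sqrt{(N-d)\log\tfrac{4d}{d-2}+4}.$$
This bound is asymptotically attained when $\max_j n_j=o(N)$. Under the same condition, we find the exact asymptotics of the expected largest $\ell^p$-singular value, uniformly in $2\le p\le\infty$. For cubical tensors, with $n\to\infty$ first and then $d\to\infty$, the expected largest $\ell^d$-singular value is $n^{(d-1)/2}\sqrt{d\log4+1+o(1)}$.

**Keywords:** random tensor; singular value; injective norm; Slepian's inequality; Kac–Rice formula

**AMS subject classifications.** 15A18, 15A69, 60G15

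## 1 Introduction

Gordon's bound $\sqrt m+\sqrt n$ for the expected norm of an $m\times n$ Gaussian matrix holds in every size and is asymptotically exact. Yang [17] found bounds of this kind for the largest $\ell^2$- and $\ell^d$-singular values of a Gaussian tensor. With $\sigma_p=\prod_j n_j^{1/2-1/p}$, they read
$$\mathbb E\rho_2(\mathcal A)\le\sum_j\sqrt{n_j},\qquad \mathbb E\rho_d(\mathcal A)\le 2^{\frac{d-1}2}\sigma_d\sum_j\sqrt{n_j}.\tag{1}$$

This note determines the correct dependence on the order. For every $d\ge3$, the factor $2^{(d-1)/2}\sum_j\sqrt{n_j}$ can be replaced by $1.67\sqrt{\sum_jn_j}$, which is optimal up to an absolute constant when all $n_j\ge2$. If moreover each $n_j$ is negligible compared with their sum, a single explicit formula gives the asymptotics of $\mathbb E\rho_p(\mathcal A)$ for all $p\in[2,\infty]$, and so for both quantities in (1). For large cubical tensors and $p=d$, we also find the second term in $d$.

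Most earlier work concerns $p=2$. Tomioka and Suzuki [16] obtained the order $\sqrt{\log d\sum_jn_j}$. Dartois and McKenna gave precise upper bounds by counting critical points [9] and by moments [10], and Bates and Sohn [5] proved the matching lower bound for real cubical tensors of fixed order. For general $p$, see Bandeira et al. [4] and Aden-Ali [1]. On cubical tensors with $p=d$, the bound of [1] has order $\sigma_d\,d\sqrt n$, and the Euclidean bounds combined with Hölder's inequality give $\sigma_d\sqrt{dn\log d}$. The true order is $\sigma_d\sqrt{dn}$.

At fixed order, variational formulas are known for matrices (Chen and Sen [8]) and for the spin glasses corresponding to $p=2$ and $p=\infty$ [7, 6]. We do not improve those results, and we do not compute exact constants at fixed $d$. Our constant at $p=\infty$ is that of Derrida's random energy model [11]. The main new points are the range $2<p<\infty$, including $p=d$, and the uniformity in the exponent and the sizes.

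## 2 Main Results

Throughout, $d\ge2$, all $n_j\ge2$, and $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ has independent standard normal entries. For $2\le p\le\infty$, its largest $\ell^p$-singular value [14] is
$$\rho_p(\mathcal A):=\max_{\|u_j\|_p=1}\langle\mathcal A,u_1\otimes\cdots\otimes u_d\rangle .$$
Put
$$N=\sum_jn_j,\qquad M=N-d,\qquad \eta=\max_j\frac{n_j}N .$$
Then $N/2\le M\le N$ and $M\ge d\ge1/\eta$. Expressions at $p=\infty$ are understood as limits.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for $2<p\le\infty$,*
$$c\,\sigma_p\sqrt N\le\mathbb E\rho_p(\mathcal A)\le\sigma_p\sqrt{N\log\frac{8(p-1)}{p-2}}.\tag2$$
*If $p\ge8$, then also*
$$\mathbb E\rho_p(\mathcal A)\le\sigma_p\sqrt{M\log\frac{4p}{p-2}+4}.\tag3$$

For the exact asymptotics, define
$$F_p:=\min_{1/2\le\tau\le1}\frac{e^{\tau-1}}{\tau}\sum_{j=1}^d(n_j-1)\log\Big(4+\frac{4\tau}{p-2+n_j/N}\Big).$$

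**Theorem 2.2.** *As $\eta\to0$, uniformly in $p\in[2,\infty]$ and in the order and sizes,*
$$\mathbb E\rho_p(\mathcal A)=(1+o(1))\,\sigma_p\sqrt{F_p}.$$
*In particular, for fixed $p>2$ we have $\mathbb E\rho_p(\mathcal A)\sim\sigma_p\sqrt{\kappa(p)M}$, where*
$$\kappa(p):=\min_{1/2\le\tau\le1}\frac{e^{\tau-1}}\tau\log\Big(4+\frac{4\tau}{p-2}\Big).$$

For example, $\kappa(3)\approx2.02$, $\kappa(4)\approx1.76$ and $\kappa(\infty)=\log4$. For the two quantities in (1), the theorem gives, as $\eta\to0$,
$$\mathbb E\rho_2(\mathcal A)\sim\Big(\sum_j(n_j-1)\log\frac N{n_j}\Big)^{1/2},\qquad \mathbb E\rho_d(\mathcal A)\sim\sigma_d\sqrt{M\log4}.$$
Thus (3) is asymptotically attained at $p=d$. The next result refines this case.

**Theorem 2.3.** *If $n_1=\cdots=n_d=n$, then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\Big|\frac{(\mathbb E\rho_d(\mathcal A))^2}{n^{d-1}}-d\log4-1\Big|=0 .$$

### 2.1 Proofs

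We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for a standard normal variable and $g$ for a standard normal vector. Scalar functions act on vectors entrywise, and $\operatorname{Av}$ is the average of the entries. Put $a=p-2$, $b=1-2/p$ and $\mathbf e=n^{-1/2}(1,\dots,1)\in\mathbb R^n$.

For a unit vector $\theta\in\mathbb R^n$, let $r(\theta)=(\operatorname{Av}|\sqrt n\theta|^p)^{-1/p}\le1$. For a tuple of unit vectors, let $w(\theta)=\prod_jr(\theta_j)$ and $X(\theta)=\langle\mathcal A,\bigotimes_j\theta_j\rangle$. Then
$$Q_p:=\frac{\rho_p(\mathcal A)}{\sigma_p}=\max_\theta w(\theta)X(\theta),\qquad \mathbb EX(\theta)X(\theta')=\prod_j\langle\theta_j,\theta_j'\rangle .$$
In particular, $Q_p$ is nonincreasing in $p$.

We use two standard facts about centered Gaussian processes [13]. The Sudakov–Fernique inequality says that larger mean square increments give a larger expected supremum. Gaussian concentration says that, if the variances are at most $v$, each tail of the supremum at distance $t$ from its mean has probability at most $e^{-t^2/2v}$. For $v=1$ this implies
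$$\mathbb P(\sup\ge u)\ge e^{-s}\ \Longrightarrow\ \mathbb E\sup\ge u-\sqrt{2s}.\tag4$$

Four lemmas precede the proof of Theorem 2.1.

**Lemma 2.1.** *Let $U,V$ be continuous centered Gaussian processes on a compact set, with constant variances $v_U,v_V$ and $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$. For $m>0$ and continuous deterministic $h$,*
$$\mathbb Ee^{\sup(mU+h)-m^2v_U/2}\le\mathbb Ee^{\sup(mV+h)-m^2v_V/2}.$$

*Proof.* Adding one independent centered normal variable to a process does not change its side of the inequality, so we may assume $v_U=v_V$. Slepian's inequality [13, Section 3.3] then gives $\mathbb P(\exists t:U_t>\lambda_t)\le\mathbb P(\exists t:V_t>\lambda_t)$ for $\lambda_t=(u-h(t))/m$. Integrate against $e^u\,du$. ∎

For finite $p$, define
$$\psi(t)=\frac{|1+t|^p-1}p-\frac{(1+t)^2-1}2 .$$
Then $\psi\ge0$, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=a$.

**Lemma 2.2.** *Let $\theta\in\mathbb R^n$ be a unit vector.*

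*(i) If $\theta\ge0$, then $-\log r(\theta)\ge\frac b2\|\theta-\mathbf e\|^2$.*

*(ii) If $p<\infty$, then $r(\theta)^{-p}=1+p\operatorname{Av}\psi(\sqrt n\theta-1)$.*

*(iii) If $p\le P<\infty$ and $\theta=\sqrt{1-\|x\|^2}\,\mathbf e+x$ with $x\perp\mathbf e$ and $\|x\|\le\frac12$, then*
$$-\log r(\theta)\le\frac a2\|x\|^2+C_Pa\operatorname{Av}\big(|\sqrt nx|^3+|\sqrt nx|^{P+1}\big).$$

*Proof.* Put $f=\sqrt n\theta$, so that $\operatorname{Av}f^2=1$. This gives (ii). For $f\ge0$, Hölder's inequality gives $1\le(\operatorname{Av}f)^{p-2}\operatorname{Av}f^p$. Hence $r\le(1-\|\theta-\mathbf e\|^2/2)^b$, which proves (i).

For (iii), we have $|\psi'''|\le C_Pa$ on $[-\frac12,\frac12]$, and
$$|\psi'(t)|=|1+t|\,\big||1+t|^a-1\big|\le C_Pa(1+|t|^P)$$
everywhere. Hence $\psi(t)\le\frac a2t^2+C_Pa(|t|^3+|t|^{P+1})$. By (ii), $-\log r\le\operatorname{Av}\psi(t)$ with $t=f-1$. Now use $\operatorname{Av}t^2\le\|x\|^2+\|x\|^4$, $|t_i|\le|\sqrt nx_i|+\|x\|$, and $\|x\|^s\le\operatorname{Av}|\sqrt nx|^s$ for $s\ge2$. ∎

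For $k\ge1$, $\tau>0$ and $m=\sqrt{\tau k}$, define
$$B_n(k,\tau)=\mathbb E\max_{\theta\ge0,\ \|\theta\|=1}r(\theta)^ke^{m\langle g,\theta\rangle-m^2/2}.$$
Shifting $g$ by $m\mathbf e$ gives $B_n=\mathbb Ee^{\max\Phi}$, where
$$\Phi(\theta)=m\langle g,\theta-\mathbf e\rangle-\frac{m^2}2\|\theta-\mathbf e\|^2+k\log r(\theta)\le\frac{\|g\|^2}{2(1+b/\tau)}.\tag5$$
The inequality follows from Lemma 2.2(i).

The next lemma applies the comparison of [17] to exponential moments. It is in the spirit of Guerra's one-step bound for spin glasses [12].

**Lemma 2.3.** *Put $H=2\log\big(2^{M+1}\prod_jB_{n_j}(k,\tau)\big)$. Then*
$$(\mathbb EQ_p)^2\le\frac{e^{\tau-1}}\tau\,k\,e^{H/k-1}.$$

*Proof.* Every unit rank-one tensor comes from one with nonnegative factors by one of $2^{M+1}$ sign changes, each of which preserves the law of $\mathcal A$. Since $t_+^k\le(k/em)^ke^{mt}$,
$$\mathbb EQ_p^k\le2^{M+1}\Big(\frac k{em}\Big)^k\,\mathbb E\max_{\theta\ge0}w(\theta)^ke^{mX(\theta)}.$$
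We have $1-\prod_jt_j\le\sum_j(1-t_j)$ on $[0,1]^d$. So Lemma 2.1 compares $X$ with $\sum_j\langle g_j,\theta_j\rangle$, where the $g_j$ are independent. It bounds the last expectation by $e^{m^2/2}\prod_jB_{n_j}$. Apply Jensen's inequality and take the power $2/k$. ∎

For lower bounds, suppose that $J$ tuples have $w\ge w_0$ and that the corresponding values of $X$ have pairwise covariances at most $\delta$. By Sudakov–Fernique,
$$\mathbb EQ_p\ge w_0\sqrt{1-\delta}\;\Gamma_J.\tag6$$
Here $\Gamma_J$ is the expected maximum of $J$ independent standard normal variables, so $\Gamma_J\ge c\sqrt{\log J}$ and $\Gamma_J\sim\sqrt{2\log J}$.

Define a pseudometric by $\operatorname{dist}(\theta,\theta')^2=\sum_j\min_\pm\|\theta_j\pm\theta'_j\|^2$. It satisfies
$$|\mathbb EX(\theta)X(\theta')|\le e^{-\operatorname{dist}(\theta,\theta')^2/2}.\tag7$$
A sign pattern $s\in\{\pm1\}^N$ acts on tuples entrywise. We write $s\mathbf e$ for the image of $(\mathbf e,\dots,\mathbf e)$, and note that $w(s\mathbf e)=1$.

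**Lemma 2.4.** *For $K>0$, there are at least $2^M/\sum_{i\le K^2\eta N/4}\binom Ni$ tuples $s\mathbf e$ at pairwise distance at least $K$. For fixed $K$ and $\eta\to0$, this number is $2^Me^{-o(M)}$.*

*Proof.* A pattern within distance $K$ of a given one is obtained by changing at most $K^2\eta N/4$ signs and then negating some of the $d$ blocks. Choose greedily among the $2^N$ patterns. ∎

**Proof of Theorem 2.1.** Take $K=\frac12$ in Lemma 2.4. Since $\sum_{i\le N/16}\binom Ni\le e^{0.24N}$ and $M\log2\ge0.34N$, we get $J\ge e^{N/10}$. The lower bound follows from (6) and (7).

By (5), $B_n(k,1)\le(1+1/b)^{n/2}$. With $\tau=1$ and $k=N\log(4+4/b)$ we therefore have $H\le k$, and Lemma 2.3 proves (2).

For (3) we adapt the projection argument of [10], using test vectors close to sign vectors. Let $q$ be the least even integer with $q\ge M\log(4/b)+2$. Put $\vartheta=2/p\le\frac14$ and $\lambda=\vartheta/(q-1)$.

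The zeros $\pm h_1,\dots,\pm h_{q/2}$ of the Hermite polynomial $\mathbb E(t+\mathrm i\gamma)^q$ satisfy $\sum h_i^2=\binom q2$ and $h_i^2\le4(q-1)$. Indeed, they are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$. Since $\lambda h_i^2\le1$, Bernoulli's inequality gives, for $t\ge0$,
$$\mathbb E(1+\sqrt{\lambda t}\,\gamma)^q=\prod_i(1+\lambda h_i^2t)\ge(1+t)^{\vartheta q/2}.$$
Let $f\in\mathbb R^n$ be a unit vector and $v=f+\sqrt\lambda\,g^\perp$, with $g^\perp$ standard normal in $f^\perp$. By homogeneity,
$$\mathbb E\langle x,v\rangle^q\ge|\langle x,f\rangle|^{q(1-\vartheta)}\|x\|^{q\vartheta}.$$
Now choose $f$ uniformly among the normalized sign vectors. With probability at least $2^{1-n}$ we have $|\langle x,f\rangle|=\|x\|_1/\sqrt n$. Since $\|x\|_{p/(p-1)}\le\|x\|_1^{1-\vartheta}\|x\|^\vartheta$, it follows that
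$$\Big(n^{1/p-1/2}\max_{\|u\|_p=1}\langle x,u\rangle\Big)^q\le2^{n-1}\,\mathbb E\langle x,v\rangle^q .$$

Applying this in each mode in turn, with independent $v_j$, gives $Q_p^q\le2^M\,\mathbb E_v\langle\mathcal A,\bigotimes_jv_j\rangle^q$. Also $\mathbb E\|v_j\|^q\le(1-\lambda q)^{-(n_j-1)/2}$. Hence
$$\mathbb EQ_p^q\le2^M(q-1)!!\,(1-\lambda q)^{-M/2}.$$
As $q-1\ge M$, we have $1-\lambda q\ge b(1-\frac1{3M})$. Stirling's formula gives $(q-1)!!\le\sqrt2(q/e)^{q/2}$. Therefore
$$\mathbb EQ_p^q\le\sqrt3\,(q/e)^{q/2}(4/b)^{M/2}\le q^{q/2}.$$
Since $q\le M\log(4/b)+4$, this proves (3). ∎

The upper bound in Theorem 2.2 requires finer estimates of $B_n$.

**Lemma 2.5.** *(i) For $k\ge n\ge2$, we have $B_n(k,1)\le C^n(b+n/k)^{-(n-1)/2}$, with $C$ absolute.*

*(ii) Fix $2<p<\infty$ and $\tau,\varepsilon>0$. There is $K$ such that, for $n\ge2$ and $k\ge Kn$,*
$$2\log B_n(k,\tau)\le(n-1)\big(\log(1+\tau/a)+\varepsilon\big).$$

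*Proof.* (i) Put $\lambda=bm$. Lemma 2.2(i) and polar coordinates give
$$B_n\le\mathbb Ee^{m\|g+\lambda\mathbf e\|-m\lambda-m^2/2}=(2\pi)^{-n/2}\int_0^\infty t^{n-1}e^{-(t-m-\lambda)^2/2}\int_{S^{n-1}}e^{-\lambda t\|\theta-\mathbf e\|^2/2}\,d\theta\,dt .$$
Replacing $\lambda t$ by $n+\lambda t$ in the inner integral costs a factor of at most $e^{2n}$. Geodesic coordinates at $\mathbf e$ have Jacobian at most one, and a chord is at least $2/\pi$ times its arc. So the inner integral is at most $C^n(n+\lambda t)^{-(n-1)/2}$.

Write $t=m+\lambda+\gamma\le mU$, where $U=2+|\gamma|/\sqrt n$. For $t>0$ we have $t^2/(n+\lambda t)\le U^2/(b+n/k)$. Since $\mathbb EU^{n-1}\le C^n$, (i) follows.

(ii) Fix $0<a'<a''<a$ and put $t=\sqrt n\theta-1$. Use Lemma 2.2(ii) and discard the entries with $|t_i|>\delta$. For small $\delta$, independent of $n$, we get
$$-\log r\ge\frac{a''}2\operatorname{Av}\big(t^2\mathbf 1_{|t|\le\delta}\big),$$
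because the last average is at most $\delta^2$. Take a convex combination with Lemma 2.2(i), and put $h=m(\theta-\mathbf e)$. For some $c>0$ independent of $n$ and $k$,
$$\Phi\le\sum_i\Big[g_ih_i-\frac{h_i^2}2\Big(1+c+\frac{a'}\tau\mathbf 1_{|h_i|\le\delta m/\sqrt n}\Big)\Big].$$

Maximizing each summand separately bounds $B_n$ by the $n$th power of a one-dimensional expectation. As $k/n\to\infty$, dominated convergence shows that this expectation has limit at most $(1+\tau/a')^{1/2}$. With $a'$ close to $a$, this proves (ii) for all $n$ above some $n_0$.

For each fixed $n\le n_0$, a maximizer of $\Phi$ has $\|h\|\le2\|g\|$, since $\Phi(\mathbf e)=0$. Thus $\langle h,\mathbf e\rangle=-\|h\|^2/2m\to0$ as $k\to\infty$. Hence $\limsup\max\Phi\le\|g^\perp\|^2/(2+2a'/\tau)$, where $g^\perp$ is the projection of $g$ on $\mathbf e^\perp$. The reverse Fatou lemma, justified by (5), gives $\limsup B_n\le(1+\tau/a')^{(n-1)/2}$. ∎

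For the lower bound, we compare $X$ near each sign pattern with a stationary field. Fix $0<a<\infty$. By the intermediate value theorem, there is $\tau\in(0,1)$ with
$$(1-\tau)(a+\tau)L=\tau,\qquad L:=\log(4+4\tau/a).$$
Equivalently, $1-\tau=(1-4e^{-L})/L$. Since
$$0.28L+4e^{-L}\ge0.28\big(1+\log(4/0.28)\big)>1,$$
we have $\tau>0.72$. Put
$$y=\sqrt{L/\tau},\qquad R=\sqrt{(1-\tau)/a},\qquad\mu=y(a+\tau).$$
Then
$$\mu^{-1}=y(1-\tau),\qquad\mu+\mu^{-1}=y(1+a),\qquad\mu-\mu^{-1}=y(a+2\tau-1)>0.\tag8$$

**Proposition 2.1.** *Let $Y$ be the centered Gaussian field on $\mathbb R^M$ with covariance $e^{-\|x-x'\|^2/2}$, and let $S=\{\|x\|=R\}$. As $M\to\infty$,*
$$\mathbb P\big(\max_SY\ge y\sqrt M\big)\ge2^{-M}e^{-o(M)}.$$

We count critical points as in [2], keeping only global maxima. The idea of truncating such a count by upper bounds on slices comes from Huang and Sellke [18].

*Proof.* Constants in this proof may depend on $a$.

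*Step 1: the expected maximum.* Put $m=\tau y\sqrt M$ and $\lambda=aLM$. Apply Lemma 2.1 with $V_x=\langle g,x\rangle$ on $S$:
$$\mathbb Ee^{m\max_SY-m^2/2}\le e^{\lambda R^2/2}\,\mathbb E\max_{x\in\mathbb R^M}e^{m\langle g,x\rangle-(m^2+\lambda)\|x\|^2/2}=e^{(1-\tau)LM/2}(1+\tau/a)^{M/2}.$$
By Jensen's inequality,
$$\mathbb E\max_SY\le y(1-e^{-D_0})\sqrt M,\qquad D_0:=\log(L/\log2)>0.\tag9$$

*Step 2: the field seen from a point.* Fix $x_0\in S$. Comparing covariances, we may write
$$Y(x_0+z)=e^{-\|z\|^2/2}\big(W_0+\langle W_1,z\rangle+Z(z)\big),\qquad Z(z)=\sum_{l\ge2}\frac{\langle W_l,z^{\otimes l}\rangle}{\sqrt{l!}},$$
with independent standard Gaussian tensors $W_l$. For $0<D\le2R^2$, let
$$S_D=\{z:x_0+z\in S,\ \|z\|^2=2D\},\qquad\beta(D)=y(e^D-1+aD).$$
We claim that some $\varepsilon\in(0,1)$ satisfies
$$\mathbb E\max_{S_D}Z\le(1-\varepsilon)\beta(D)\sqrt M\quad\text{for all such }D.\tag{10}$$

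For $D\ge D_0$, Jensen's inequality in $W_0,W_1$ and (9) bound the left side by
$$e^D\,\mathbb E\max_SY\le y(e^D-1)\sqrt M.$$
This suffices, since $D$ ranges over a compact interval.

Now let $D\le D_0$. On $S_D$ we have $\langle x_0,z\rangle=-D$. So $S_D$ is a sphere of squared radius $2D-D^2/R^2\le2D(1-aD)$, where $aD\le2(1-\tau)<1$. The covariance of $Z$ is the convex function $e^t-1-t$ of $t=\langle z,z'\rangle$. Hence its mean square increments on $S_D$ are at most $(e^{2D}-1)\|z-z'\|^2$. By Sudakov–Fernique,
$$\big(\mathbb E\max_{S_D}Z\big)^2\le2MD(1-aD)(e^{2D}-1).$$
From $D/(e^D-1)\ge1-D/2$ we get $\beta(D)\ge y(1+a)(e^D-1)\sqrt{1-aD}$. Using (8) and $t\coth t\le1+t^2/3$,
$$\frac{(\mathbb E\max_{S_D}Z)^2}{M\beta(D)^2}\le\frac{2D\coth(D/2)}{y^2(1+a)^2}\le\frac{4+D_0^2/3}{4+(\mu-\mu^{-1})^2}.$$
The last ratio is less than one, because $\tau>0.72$ gives
$$D_0\le\frac2e\sqrt{\frac L{\log2}}<0.89\sqrt L<\sqrt{3L}\,\frac{2\tau-1}{\sqrt\tau}<\sqrt3\,(\mu-\mu^{-1}).$$
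This proves (10).

*Step 3: all slices at once.* Write $z=2R\sin\alpha\,(\omega\cos\alpha-R^{-1}x_0\sin\alpha)$, where $0<\alpha\le\pi/2$ and $\omega\perp x_0$ is a unit vector. The field $Z(z)/\|z\|^2$ has bounded variance. Its derivative in $\alpha$ is bounded by
$$\sum_{l\ge2}2l(2R)^{l-2}\rho_2(W_l)/\sqrt{l!}\,.$$
By (1) and Markov's inequality, this sum is at most $C\sqrt M$ with probability at least $3/4$. Also, $\beta(D)/2D$ is Lipschitz in $\alpha$ and bounded away from zero. Apply (10) and concentration on a fine grid of values of $\alpha$, independent of $M$. We find that, with probability at least $3/4-o(1)$,
$$Z(z)\le(1-\varepsilon/2)\beta(D)\sqrt M\quad\text{for all }D\text{ and all }z\in S_D.\tag{11}$$

*Step 4: counting.* Call $x\in S$ good if it is the unique global maximizer of $Y$ on $S$, is nondegenerate, and has $Y(x)>y\sqrt M$. There is at most one good point. The weighted Kac–Rice formula [3, Theorem 6.4] and rotation invariance give
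$$\mathbb P(\text{a good point exists})=\frac{|S|}{(2\pi)^{(M-1)/2}}\,\mathbb E\big[\,|\det\nabla_S^2Y(x_0)|\,\mathbf 1_{x_0\text{ good}}\bigm|\nabla_SY(x_0)=0\big].$$
To see that the weight is admissible, note that at a critical point $x$ the first two conditions say
$$\sup_{x'\in S\setminus\{x\}}\frac{Y(x')-Y(x)-\langle\nabla_SY(x),x'-x\rangle}{\|x'-x\|^2}<0.$$
Together with $Y(x)>y\sqrt M$, this defines an open subset of $S\times C^2(S)$. Its indicator is an increasing limit of bounded continuous weights.

The conditioning only sets $W_1=\zeta x_0/R$, with $\zeta$ standard normal. Then
$$Y(x_0+z)=e^{-D}\big(W_0-\zeta D/R+Z(z)\big),\qquad-\nabla_S^2Y(x_0)=(W_0+\zeta/R)I-G.$$
Here $G$, the compression of $(W_2+W_2^T)/\sqrt2$ to $x_0^\perp$, is a GOE matrix with off-diagonal variance one.

Consider the event $\{W_0>y\sqrt M,\ \zeta>aRy\sqrt M\}$. It is independent of $Z$ and has probability $\exp(-\frac M2y^2(1+a^2R^2)-o(M))$. On it, (11) makes $x_0$ good, and $W_0+\zeta/R>(\mu+\mu^{-1})\sqrt M$.

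The logarithmic potential of the semicircle law at $\mu+\mu^{-1}>2$ is $\log\mu+1/(2\mu^2)$. Wigner's theorem and $\|G\|/\sqrt M\to2$ therefore show that, on the same event and with conditional probability tending to one,
$$|\det\nabla_S^2Y(x_0)|\ge M^{M/2}\exp\Big(M\log\mu+\frac M{2\mu^2}-o(M)\Big).$$
Finally, $|S|(2\pi)^{-(M-1)/2}=(eR^2/M)^{M/2}e^{o(M)}$. So a good point exists with probability at least $e^{M\Sigma/2-o(M)}$, where
$$\Sigma=1+\log(R^2\mu^2)+\mu^{-2}-y^2\big(1+a(1-\tau)\big).$$
Substituting $1=y^2(a+\tau)(1-\tau)$ and (8) gives $\Sigma=\log(1+\tau/a)-\tau y^2=-\log4$. ∎

**Proof of Theorem 2.2.** It suffices to treat sequences with $\eta\to0$ and $p\to p_*\in[2,\infty]$.

Identify $\mathbb R^M$ with the tuples $x=(x_j)$, $x_j\perp\mathbf e$. When all $\|x_j\|\le\frac12$, put $\theta_j(x)=\sqrt{1-\|x_j\|^2}\,\mathbf e+x_j$. Since $0\le\langle\theta_j(x),\theta_j(x')\rangle\le1-\|x_j-x_j'\|^2/2$,
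$$\mathbb EX(s\theta(x))X(s\theta(x'))\le e^{-\|x-x'\|^2/2}\tag{12}$$
for every sign pattern $s$.

*Case $p_*>2$.* The function $\kappa$ is continuous on $(2,\infty]$, and $F_p/M\to\kappa(p_*)$. By the monotonicity of $Q_p$, it suffices to prove $(\mathbb EQ_p)^2/M\to\kappa(p)$ for each fixed $p\in(2,\infty)$, together with the lower bound at $p=\infty$. The latter follows from Lemma 2.4, (6) and (7) on letting $K\to\infty$.

Fix $p\in(2,\infty)$. For any $\tau\in[\frac12,1]$ and $\varepsilon>0$, take $k=M(\log(4+4\tau/a)+2\varepsilon)$. Then $k/n_j\ge1/(2\eta)\to\infty$, so Lemma 2.5(ii) gives $H\le k$ eventually. Lemma 2.3 yields the upper bound.

For the lower bound, use the parameters of Proposition 2.1. For $x$ uniform on $S$, the quantity
$$T(x)=\sum_j\operatorname{Av}\big(|\sqrt{n_j}x_j|^3+|\sqrt{n_j}x_j|^{p+1}\big)$$
has mean at most $C_p\sum_j(n_j/M)^{3/2}=O(\sqrt\eta)$. The set $\Omega=\{T\le2\mathbb ET\}$ has at least half the measure of $S$. On $\Omega$ we have $\|x_j\|^3\le T=o(1)$, and Lemma 2.2(iii) gives
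$$w(s\theta(x))\ge e^{(\tau-1)/2-o(1)}.$$
Averaging over rotations of $\Omega$ shows that
$$\mathbb P\big(\max_\Omega Y\ge y\sqrt M\big)\ge\tfrac12\,\mathbb P\big(\max_SY\ge y\sqrt M\big).$$

Fix $K>4R$, take the $2^Me^{-o(M)}$ patterns of Lemma 2.4, and attach to them independent copies $Y_s$ of $Y$. By Proposition 2.1, $\max_s\max_\Omega Y_s\ge y\sqrt M$ with probability $e^{-o(M)}$. By (4), the expectation of this maximum is at least $(y-o(1))\sqrt M$.

Since $\operatorname{dist}(s\theta(x),s\mathbf e)\le2R$, (7) bounds the covariances of $X$ between different patterns by $\delta=e^{-(K-4R)^2/2}$. Together with (12), this shows that $X(s\theta(x))$ has mean square increments at least those of $\sqrt{1-\delta}\,Y_s(x)$. Hence
$$\liminf\frac{(\mathbb EQ_p)^2}M\ge(1-\delta)e^{\tau-1}y^2\ge(1-\delta)\kappa(p).$$
Let $K\to\infty$.

*Case $p_*=2$.* Put $\Lambda=-\sum_j(n_j-1)\log(a+n_j/N)$. Then $\Lambda/N\to\infty$ and $F_p=(1+o(1))\Lambda$.

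Take $k=\Lambda$ and $\tau=1$. Eventually $k\ge pN$, so that $b+n_j/k\ge(N/k)(a+n_j/N)$. Lemma 2.5(i) gives
$$H\le\Lambda+M\log(\Lambda/N)+O(N)=(1+o(1))\Lambda,$$
and Lemma 2.3 yields the upper bound.

For the lower bound, fix $\delta\in(0,\frac14)$ and $K>0$, and put
$$c_j^2=\frac{\delta}{4(aN+n_j)},\qquad\Omega=\{x\in\mathbb R^M:\|x_j\|_\infty\le2c_j\text{ for all }j\}.$$
On $\Omega$ we have $\|x_j\|^2\le\delta$, and Lemma 2.2(iii) gives $w(\theta(x))\ge e^{-C\delta}$.

The $j$th factor of $\Omega$ contains the projection of $[-c_j,c_j]^{n_j}$ on $\mathbf e^\perp$. That projection has volume at least $(2c_j)^{n_j-1}/\sqrt{n_j}\ge c_j^{n_j-1}$. Thus $\operatorname{vol}\Omega\ge(\delta/4N)^{M/2}e^{\Lambda/2}$. A ball of radius $K$ has volume at most $(2\pi eK^2/M)^{M/2}$, so $\Omega$ contains $e^{\Lambda/2-O(M)}$ points at pairwise distance at least $K$. By (6) and (12),
$$\liminf\frac{\mathbb EQ_p}{\sqrt\Lambda}\ge e^{-C\delta}\sqrt{1-e^{-K^2/2}}.$$
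Let $\delta\to0$ and $K\to\infty$. ∎

**Proof of Theorem 2.3.** Here $p=d$ and $n\sigma_d^2=n^{d-1}$. Fix $\varepsilon\in(0,\frac1{10})$, and let $d$ be large in terms of $\varepsilon$.

*Upper bound.* We first check that, for $t\ge-1$,
$$\psi(t)\ge\frac{t^2}4,\qquad\psi(t)\ge\min\Big\{(1-2\varepsilon)\frac{d\,t^2}2,\ \frac{\varepsilon|t|}4\Big\}.\tag{13}$$
Since $\psi''$ increases, so does $\psi(t)/t^2$, and $\psi(-1)=\frac12-\frac1d$. This gives the first inequality. For $t\ge-\varepsilon/d$ we have $\psi''\ge(1-2\varepsilon)d$. On $[-1,-\varepsilon/d]$, the function $\psi(t)/|t|=-\int_0^1\psi'(st)\,ds$ is concave and is at least $\varepsilon/4$ at both ends. This gives the second.

Let $\tau=1$, $k\ge dn$ and $\nu=\sqrt{k/n}$. For a unit vector $\theta\ge0$, put $r=r(\theta)$, $u=r\theta$ and $t=\sqrt nu-1$. Then
$$\operatorname{Av}\psi(t)=\frac{1-r^2}2\le1-r,\qquad\|u-\mathbf e\|^2=(1-r)^2+r\|\theta-\mathbf e\|^2.$$
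Also $-\log r\ge(1-r)+(1-r)^2/2$. On $\{\|g\|\le\varepsilon m\}$ it follows that
$$\begin{aligned}\Phi&\le m\langle g,u-\mathbf e\rangle-\frac k2\|u-\mathbf e\|^2-(1-\varepsilon)k(1-r)\\&\le\sum_i\Big[\nu g_it_i-\frac{\nu^2t_i^2}2-(1-\varepsilon)\nu^2\psi(t_i)\Big].\end{aligned}$$

By (13), the $i$th summand is always at most $3g_i^2/8$. When $|g_i|\le\varepsilon\sqrt d/8$, it is at most $g_i^2/(2(1-3\varepsilon)d)$. So the expected exponential of its supremum over $t_i$ is at most
$$\Big(1-\frac1{(1-3\varepsilon)d}\Big)^{-1/2}+Ce^{-c\varepsilon^2d}\le e^{(1+5\varepsilon)/2d}.$$
On $\{\|g\|>\varepsilon m\}$, (5) gives $\Phi\le\|g\|^2/3$. This event therefore contributes at most $2^ne^{-\varepsilon^2k/24}\le1$ to $B_n$. Thus $B_n(k,1)\le2e^{(1+5\varepsilon)n/2d}$. Lemma 2.3 with $k=(N+1)\log4+(1+5\varepsilon)n$ gives $(\mathbb EQ_d)^2\le k$, as required.

*Lower bound.* Put $T^2=d\log4-\varepsilon$ and $\lambda=1/(Td)$. Let $g_j\in\mathbf e^\perp$ be the component of $\mathcal A$ in $\mathbf e\otimes\cdots\otimes\mathbf e^\perp\otimes\cdots\otimes\mathbf e$, with $\mathbf e^\perp$ in mode $j$. For $v_j=\mathbf e+\lambda g_j/\sqrt n$,
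$$\Big\langle\mathcal A,\bigotimes_jv_j\Big\rangle=X(\mathbf e,\dots,\mathbf e)+\frac\lambda{\sqrt n}\sum_j\|g_j\|^2+\Delta,$$
where $\Delta$ is centered normal given the $g_j$. As $n\to\infty$, the law of large numbers gives $\|g_j\|^2/n\to1$ and
$$\operatorname{Av}|\sqrt nv_j|^d\to\mathbb E|1+\lambda\gamma|^d\le\big(1+(d-1)\lambda^2\big)^{d/2}\le e^{1/2T^2},$$
where the first inequality is Gaussian hypercontractivity.

Require also that $\Delta\ge0$. By sign symmetry, each pattern $s$ then has an event $E_s$, independent of $X(s\mathbf e)$ and of probability at least $\frac13$ for large $n$, on which
$$X(s\mathbf e)\ge T\sqrt n\ \Longrightarrow\ Q_d\ge\big((T+1/T)e^{-1/2T^2}-o(1)\big)\sqrt n.\tag{14}$$

Let $\mathcal N$ count the patterns for which $E_s$ occurs and $X(s\mathbf e)\ge T\sqrt n$. We use the second moment calculation familiar from the $p$-spin model [15]. For independent uniform patterns $s,s'$, put $\xi=N^{-1}\sum_j|\langle s_j,s_j'\rangle|$. The covariance of $X(s\mathbf e)$ and $X(s'\mathbf e)$ is at most $\xi^d$. The Gaussian tail bound for their sum gives
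$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le e^{o(n)}\,\mathbb E\exp\Big(nT^2\frac{\xi^d}{1+\xi^d}\Big).$$
The variable $\xi$ takes at most $N+1$ values, and $\mathbb P(\xi\ge x)\le2^de^{-NI(x)}$, where
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$
So the ratio is $e^{o(n)}$ provided that $d\,I(x)\ge T^2x^d/(1+x^d)$ on $[0,1]$. To check this, write $x=1-h$ and use $I(x)\ge\log2-h\log(e/h)$.

- If $h\le1/d$, then $x^d/(1+x^d)\le\frac12-\frac{dh}5$. Since $T^2\ge d$, the difference of the two sides is at least $\frac\varepsilon2-d\big(h\log\frac eh-\frac{dh}5\big)\ge\frac\varepsilon2-de^{-d/5}>0$.
- If $1/d\le h\le d^{-1/2}$, then $I(x)\ge\frac12>\frac{\log4}{1+e}$ and $x^d/(1+x^d)\le\frac1{1+e}$.
- If $h\ge d^{-1/2}$, use instead $I(x)\ge x^2/2$ and $x^d\le x^2e^{-(d-2)/\sqrt d}$.

Hence $\mathbb P(\mathcal N>0)\ge e^{-o(n)}$. By (4) and (14),
$$\liminf_{n\to\infty}\frac{(\mathbb EQ_d)^2}n\ge(T+1/T)^2e^{-1/T^2}\ge d\log4+1-\varepsilon-\frac2{T^2}.$$
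Let $d\to\infty$ and then $\varepsilon\to0$. ∎

Since $Q_p$ is the supremum of a Gaussian process with variances at most one, the estimates also hold with high probability.

**Corollary 2.1.** *For $p\ge8$ and $t>0$,*
$$\mathbb P\Big\{\rho_p(\mathcal A)>\sigma_p\Big(\sqrt{M\log\tfrac{4p}{p-2}+4}+t\Big)\Big\}\le e^{-t^2/2}.$$
*Moreover, $\rho_p(\mathcal A)/(\sigma_p\sqrt{F_p})\to1$ in probability as $\eta\to0$, uniformly in $p\in[2,\infty]$.*
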